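# From Promise to Shortcut: Uncovering What Uniqueness Reveals in Substructure Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work interprets decoder-only Transformers by training them to extract a pattern from a graph that is promised to contain it exactly once. This invites a question: *what does a graph with exactly one copy of a pattern look like?* We answer it for every connected non-bipartite pattern with a critical edge, including all cliques and odd cycles. In almost every such graph, the promise gives the answer away. Some nodes of the copy have abnormally low degree, and these locate the others. For the $k$-clique, sorting by degree lists $k-1$ of its nodes in the order of an induced subgraph filtration. Consequently, a decoder with hidden dimension $O(\log n)$ and depth independent of the pattern solves all but an arbitrarily small fraction of the promised $n$-node inputs. The underlying structure theorem extends the classical description of graphs with no copy of a critical pattern to any fixed number of copies. We also obtain a filtration for directed patterns with distinct attributes.

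## 1 Introduction

Substructure extraction has become a test case for how sequence models reason about graphs. Dai et al. [1] train decoder-only Transformers to read an adjacency list and output the nodes of a pattern. They observe that larger patterns need more layers, and they describe the computation as an *induced subgraph filtration*, which identifies growing parts of the pattern in turn. Their basic task assumes that the input contains exactly one copy [1, Assumption 3.4].

This assumption makes the answer well defined. It also conditions the data on a very unlikely event, because a dense graph normally has many copies of every pattern. We therefore ask: **how much of the answer is revealed by the promise that it is unique?**

Existing constructions do not use the promise to save width. Those of [1] have hidden dimension $O(n^k)$ for a $k$-node pattern, with or without it. Yehudai et al. [2] count copies with dimension $O(n^{2-1/k})$, using one token per node and unrestricted feed-forward maps. In combinatorics, the typical graph with *no* copy of a critical pattern is well understood [3, 4, 5]. Those theorems do not describe graphs with one copy, which can be exponentially rarer.

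The triangle suggests what to expect. A typical triangle-free graph is a random bipartite graph with degrees near $n/4$. Adding an edge $uv$ inside one side creates about $n/8$ triangles. To leave only one, the neighborhoods of $u$ and $v$ must be nearly disjoint. Each node on the other side then chooses among $u$, $v$ and neither, so both degrees fall to $n/6$. We prove that this picture is correct and that it is an instance of a general phenomenon. Our contributions are as follows.

1. We determine the typical graph with a prescribed number of copies of a critical pattern, and show that low degrees expose the copies (Theorems 3.1 and 3.5).
2. For cliques we identify the structure exactly. It is a filtration, and it gives the number of promised inputs up to a constant factor (Theorem 3.2).
3. We construct a decoder of absolute constant depth and logarithmic width that exploits the promise (Theorem 4.1).
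4. For directed patterns with distinct attributes, we show that a unique match typically forces a unique match at every stage of a filtration (Theorem 5.1).

## 2 Preliminary

### 2.1 Problem formulations

**Substructure extraction.** Graphs are undirected except where stated. A *copy* of $H$ is a subgraph isomorphic to $H$, not necessarily induced. A *task* is a finite family $\mathcal H$ of connected patterns, together with a prescribed number $s_H$ of copies of each. We require that the $s_H$ are not all zero and are realized by some graph. This includes undirected versions of the Single-Num, Multi-Num and Multi-Shape settings of [1].

We write $k$ for the largest order of a pattern. The *core* $K$ of an input is the set of nodes that lie in some copy, so $|K|=O(1)$.

**Critical tasks.** For $r\ge2$, a task is *$r$-critical* if no member of $\mathcal H$ is $r$-colorable, but some member $H_0$ becomes $r$-colorable when one edge is deleted. Examples with a single pattern are cliques on at least three nodes, odd cycles, the square with a diagonal, and the house.

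**Input and answer.** As in [1], the input $\mathsf{AL}(G)$ lists the nodes $1,\dots,n$ in order. Each is followed by a colon and its neighbors, and commas separate the lists. A final question token names a pattern. The answer gives the lexicographically first node tuple of each copy, with the tuples in lexicographic order, followed by an end token.

### 2.2 Settings

**Dataset setting.** Fix $p\in(0,1)$. Let $\mathcal D_n$ be the random graph $G(n,p)$ conditioned on having the prescribed numbers of copies. This is the distribution produced by rejection sampling. For $p=1/2$ it is uniform on all graphs that satisfy the promise.

"With high probability" (whp) means with probability tending to 1 as $n\to\infty$. Constants may depend on $p$ and on the task. Throughout,
$$d=(r-1)p/r .$$

**Transformer setting.** We use causal softmax attention, residual connections, ReLU feed-forward layers with one hidden layer, $O(\log n)$-bit precision, and greedy decoding. Embeddings contain the binary digits of the token and its position. Our bound on the hidden dimension includes the feed-forward layers.

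## 3 Typical Inputs of Substructure Extraction

Section 3.1 states what the promise reveals, and Section 3.2 gives the exact structure for cliques. Both follow from the general description in Section 3.3. Proofs are in Appendix B.

### 3.1 The promise marks the answer

**Theorem 3.1 (Degree Leakage).** *For every $r$-critical task there are constants $c,C>0$ with the following property. Whp, the nodes of $G\sim\mathcal D_n$ split into a nonempty set $Z\subseteq K$ and independent sets $V_1,\dots,V_r$ of size $n/r+o(n)$, such that:*

1. *Every node of $Z$ has degree at most $(d-c)n$. Every other node has degree $dn+o(n)$.*
2. *Two distinct nodes outside $Z$ have $(r-1)p^2n/r+o(n)$ common neighbors if they lie in the same part, and $(r-2)p^2n/r+o(n)$ otherwise.*
3. *For every $x\in K\cap V_i$, at most $C$ nodes of $V_i$ are adjacent to all of $N(x)\cap Z$.*

Degrees thus identify $Z$, and common neighbors identify the parts. Once nodes are grouped by their part and their neighbors in $Z$, the rest of the core lies in groups of bounded size.

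### 3.2 Induced subgraph filtration in the data

**Theorem 3.2 (Filtration of a Unique Clique).** *Let $k=r+1\ge3$, and condition $G(n,p)$ on containing exactly one $k$-clique. Whp, the clique has an ordering $v_1,\dots,v_k$ and the nodes of $G$ have a partition $P_1,\dots,P_r$ such that:*

1. *The only edge inside a part is $v_1v_2$, which lies in $P_1$.*
2. *For $2\le j\le r$, the only common neighbor of $v_1,\dots,v_j$ in $P_j$ is $v_{j+1}$.*
3. *Nodes outside the clique have degree $dn+o(n)$, and*
$$\deg(v_a)=\Big(d-\frac1r\sum_{j=\max(a,2)}^{r}\frac{(1-p)p^j}{1-p^j}\Big)n+o(n).$$

*Moreover, with $\gamma=\prod_{j=2}^r(1-p^j)$,*
$$\frac{\Pr[G(n,p)\text{ has exactly one }k\text{-clique}]}{\Pr[G(n,p)\text{ has no }k\text{-clique}]}=\Theta\big(n^k\gamma^{n/r}\big).$$

By items 1 and 2, $G[P_1\cup\dots\cup P_j]$ has exactly one $(j+1)$-clique for every $j$, and these cliques are nested. They form an induced subgraph filtration in the sense of [1], which is present in the input before any model reads it.

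By item 3, the $k-1$ nodes of lowest degree are $v_1,\dots,v_{k-1}$, in this order up to swapping the first two. For example, a uniformly random graph with one 4-clique has typical degree $n/3$. Its three lowest degrees are asymptotic to $16n/63$, $16n/63$ and $13n/42$.

**Remark 3.3.** Orient $G(n,p)$ along a random ordering of its nodes. Triangles then correspond exactly to copies of the directed triangle used in [1], so Theorem 3.2 also describes the underlying graphs of that directed task.

The theorem does not hold for every promised input. A graph with $k-2$ universal nodes and one further edge has a unique $k$-clique, whose nodes have the largest degrees.

### 3.3 General shapes and multiple substructures

Fix the core $K$ and the graph $J=G[K]$. The *type* of a node $y\notin K$ is $N(y)\cap K$. Let $\mu(\sigma)=p^{|\sigma|}(1-p)^{|K|-|\sigma|}$ be the product measure on types.

**Definition 3.4 (Profile).** A *profile* is a tuple $\mathcal A=(\mathcal A_1,\dots,\mathcal A_r)$ of nonempty families of types. Its *blow-up* $M(\mathcal A)$ consists of $J$ and, for each $i$ and $\sigma\in\mathcal A_i$, $k$ new nodes with index $i$ and type $\sigma$. Two new nodes are adjacent exactly when their indices differ.

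The profile is *feasible* if every copy in $M(\mathcal A)$ of a member of $\mathcal H$ lies in $J$. It is *optimal* if it maximizes $\operatorname{val}(\mathcal A)=\prod_i\mu(\mathcal A_i)$ among feasible profiles.

The profile with every $\mathcal A_i=\{\varnothing\}$ is feasible, because the patterns are connected and not $r$-colorable. Optimal profiles therefore exist, and a finite search finds them. Put $D=rk2^{|K|}$.

**Theorem 3.5 (Typical Structure).** *Consider an $r$-critical task, and condition $\mathcal D_n$ on any possible $(K,J)$. Whp, there are an optimal profile $\mathcal A$ and a partition of $G-K$ into independent sets $U_1,\dots,U_r$ with the following properties. Here $U_{i,\sigma}$ is the set of nodes of type $\sigma$ in $U_i$.*

- *(a) If $\sigma\in\mathcal A_i$, then $|U_{i,\sigma}|=\mu(\sigma\mid\mathcal A_i)\,n/r+o(n)$.*
- *(b) If $\sigma\in\mathcal A_i$, every set $S$ of at most $D$ nodes outside $K\cup U_i$ has $p^{|S|}|U_{i,\sigma}|+o(n)$ common neighbors in $U_{i,\sigma}$.*
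- *(c) If $\sigma\notin\mathcal A_i$, then $|U_{i,\sigma}|<k$.*

## 4 Consequences for Transformers

A causal mask appears to obstruct the use of Theorem 3.1, because the list of a node may precede those of its low-degree neighbors. However, the first $O(\log n)$ lists form a random sample. They suffice to estimate every degree and every number of common neighbors.

**Theorem 4.1 (Expressiveness on Typical Inputs).** *There is an absolute constant $L$ such that the following holds for every critical task, every $p\in(0,1)$ and every $\eta>0$. For all large $n$, a decoder-only Transformer with $L$ layers, one head per layer and hidden dimension $O_\eta(\log n)$ outputs the exact answer with probability at least $1-\eta$ over $G\sim\mathcal D_n$.*

Neither the depth nor the rate at which the width grows with $n$ depends on the pattern. In particular, high accuracy on these data does not require a layer for each node, even at logarithmic width.

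Run as an ordinary algorithm, the construction inspects only $O(n\log n)$ entries of the adjacency matrix. In contrast, finding the extra edge in Remark 3.3 takes $\Omega(n^2)$ inspections.

## 5 Attributed Graphs

Dai et al. also consider node attributes. In this setting we need no condition on the chromatic number, and we allow directed patterns.

Let $H$ be a directed pattern with at least one arc and with pairwise distinct attributes. Give the nodes of $G$ independent attributes from a fixed distribution $\pi$ of full support on a finite alphabet. Include each possible arc independently with probability $p$. A *match* is an injection from $H$ to $G$ that preserves attributes and arcs.

For an ordering $\omega=(u_1,\dots,u_k)$ of $V(H)$, let $b_j$ be the number of arcs between $u_j$ and earlier nodes. Writing $\pi(u)$ for the probability of the attribute of $u$, define
$$\operatorname{cost}(\omega)=\sum_{j=1}^k\pi(u_j)\,p^{b_j}.$$

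**Theorem 5.1 (Uniqueness Along a Filtration).** *Condition $G$ on having exactly one match of $H$. Whp, there is an ordering of minimum cost such that $H[u_1,\dots,u_j]$ has exactly one match in $G$ for every $j$.*

In the language of [1], the promise says that the last indicator tensor of the filtration has a single entry equal to 1. Along a suitable filtration, all the earlier tensors then typically have this property too.

## 6 Related work

**Transformers and shortcuts on graphs.** The constructions in [1, 2] are correct on all inputs and have polynomial width. Theorem 4.1 reduces the width to logarithmic by allowing a small fraction of errors. Other unintended solutions to reasoning benchmarks arise from statistical features of sampled logic problems [6], from teacher forcing in path finding [7], and from memorizing planted patterns [8]. Ours arises from the uniqueness promise, even under the uniform distribution. Kučera [9] found planted cliques of order $\sqrt{n\log n}$ through their high degrees. Here a clique of constant order is found through its low degrees.

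**Typical graphs with forbidden patterns.** The closest results concern zero copies. Almost all $H$-free graphs are $(\chi(H)-1)$-partite when $H$ is a triangle [3], a clique [4], or a non-bipartite graph with a critical edge [5]. An exponential error term appears in [10], and sparse versions appear in [11, 12]. The rare triangle-free graphs that are not bipartite are described in [13].

Lemmas B.1 and B.3 are weighted forms of this known theory, and their proofs follow its standard scheme. The cost of an edge inside a part is also central to [11, 12]. The new steps are the reduction of positive counts to optimal profiles, the resulting degree leakage, and the solution of the optimization problem for cliques.

## 7 Conclusion

For critical patterns, a typical dense graph with a prescribed number of copies displays their location in its degrees and neighborhoods. For cliques and for patterns with distinct attributes, the input also carries a filtration. An interpretation of a model trained on such data should therefore be compared with degree-based baselines, since progressive structure can originate in the input distribution.

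## References

1. X. Dai, K. Yang, J. Revolinsky, K. Guo, A. Wang, B. Zhang, J. Tang. From sequence to structure: Uncovering substructure reasoning in Transformers. NeurIPS 2025. arXiv:2507.10435.
2. G. Yehudai, C. Sanford, M. Bechler-Speicher, O. Fischer, R. Gilad-Bachrach, A. Globerson. Depth-width tradeoffs for Transformers on graph tasks. NeurIPS 2025. arXiv:2503.01805.
3. P. Erdős, D. Kleitman, B. Rothschild. Asymptotic enumeration of $K_n$-free graphs. Colloquio Internazionale sulle Teorie Combinatorie, 1976.
4. P. Kolaitis, H. J. Prömel, B. Rothschild. $K_{l+1}$-free graphs: asymptotic structure and a 0–1 law. Trans. AMS, 1987.
5. H. J. Prömel, A. Steger. The asymptotic number of graphs not containing a fixed color-critical subgraph. Combinatorica, 1992.
6. H. Zhang, L. H. Li, T. Meng, K.-W. Chang, G. Van den Broeck. On the paradox of learning to reason from data. IJCAI 2023.
7. G. Bachmann, V. Nagarajan. The pitfalls of next-token prediction. ICML 2024.
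8. A. Najafgholizadeh, M. Afsharchi. PATTERN can be solved from memory: Testing graph neural networks on unseen patterns. arXiv:2610.15020.
9. L. Kučera. Expected complexity of graph partitioning problems. Discrete Appl. Math., 1995.
10. C. Hundack, H. J. Prömel, A. Steger. Extremal graph problems for graphs with a color-critical vertex. Combin. Probab. Comput., 1993.
11. J. Balogh, R. Morris, W. Samotij, L. Warnke. The typical structure of sparse $K_{r+1}$-free graphs. Trans. AMS, 2016.
12. O. Engelberg, W. Samotij, L. Warnke. On the typical structure of graphs not containing a fixed vertex-critical subgraph. arXiv:2110.10931.
13. H. J. Prömel, T. Schickinger, A. Steger. A note on triangle-free and bipartite graphs. Discrete Math., 2002.
14. D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015. arXiv:1204.6595.
15. D. Conlon, J. Fox. Graph removal lemmas. Surveys in Combinatorics, 2013.
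16. M. Simonovits. A method for solving extremal problems in graph theory, stability problems. Theory of Graphs, 1968.
17. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.
18. G. Feng, B. Zhang, Y. Gu, H. Ye, D. He, L. Wang. Towards revealing the mystery behind chain of thought: A theoretical perspective. NeurIPS 2023.

## A Limitation

The results are asymptotic, with $p$ and the task fixed, and the constant in the width bound is large. We make no claim about the particular datasets of [1], whose synthetic graphs have at most 16 nodes, or about which solution training finds. Sections 3 and 4 do not cover bipartite patterns, tasks without a critical edge, or general directed patterns.

## B More on Theoretical Analysis

### B.1 Preliminaries

Put $\lambda=p/(1-p)$ and $\Lambda=1+\lambda=1/(1-p)$. Give an edge set $E$ the *weight* $\lambda^{|E|}$, so that probabilities in $G(n,p)$ are proportional to weights. Among $M$ available pairs, the edge sets with a given property have total weight $\Lambda^M$ times the probability of that property under independent edges. For $0<\alpha\le1$,
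$$\sum_{j\le\alpha M}\binom Mj\lambda^j\le e^{\psi(\alpha)M},\qquad \psi(\alpha)=\alpha\log(e\Lambda/\alpha),\tag{1}$$
and $\psi(\alpha)\to0$ as $\alpha\to0$.

Let $\Pi=(U_1,\dots,U_r)$ be a partition of $m$ nodes. A pair is *inside* if it lies in one part and *cross* otherwise. Put $t_m=(r-1)m^2/(2r)$ and $a_i=|U_i|-m/r$. The number of cross pairs is $e(\Pi)=t_m-\frac12\sum_i a_i^2$. Define
$$W_m=r^m\,m^{-(r-1)/2}\,\Lambda^{t_m}.$$
For fixed $z_1,\dots,z_r>0$,
$$\sum_\Pi\Lambda^{e(\Pi)}\prod_i z_i^{|U_i|}=\Theta\Big(W_m\prod_i z_i^{m/r}\Big).\tag{2}$$
Indeed, equitable partitions give the lower bound by Stirling's formula. They also maximize the multinomial coefficient, and the sum of $\prod_i\Lambda^{-a_i^2/2}z_i^{a_i}$ over all size vectors is bounded. This gives the upper bound.

We use three published results about a fixed graph $H_0$ with $\chi(H_0)=r+1$.

- **Containers** [14, Theorem 2.3]. For every $\delta>0$ there is a family of $e^{o(m^2)}$ graphs on $[m]$, each with at most $\delta m^{|V(H_0)|}$ copies of $H_0$, such that every $H_0$-free graph on $[m]$ is a subgraph of one of them.
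- **Removal** (see [15]). An $m$-node graph with $o(m^{|V(H_0)|})$ copies of $H_0$ can be made $H_0$-free by deleting $o(m^2)$ edges.
- **Stability** [16]. An $m$-node $H_0$-free graph with at least $t_m-o(m^2)$ edges can be made $r$-partite by deleting $o(m^2)$ edges.

Finally, let $T$ be the complete $r$-partite graph with classes of size $k$. Form $T^{\rm node}$ by adding a node joined to all of $T$. Form $T^{\rm edge}$ by adding two adjacent nodes, both joined to every class except the first. The ends of a critical edge $e$ have the same color in every $r$-coloring of $H_0-e$. Hence both $T^{\rm node}$ and $T^{\rm edge}$ contain $H_0$.

### B.2 Technical Lemmas

For every graph $F$ on $m$ nodes, fix a partition $\Pi(F)$ with the fewest inside edges. Call $F$ *$\varepsilon$-regular* if this partition satisfies:

- (R1) $\big||U_i|-m/r\big|\le\varepsilon m$ for all $i$.
- (R2) $\big|e(X,X')-p|X||X'|\big|\le\varepsilon m^2$ whenever $X$ and $X'$ are subsets of different parts.

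All statements below are for sufficiently large $m$.

**Lemma B.1 (Coarse Structure).** *For every $\varepsilon>0$, the $H_0$-free graphs that are not $\varepsilon$-regular have total weight at most $W_me^{-\Omega(m^2)}$.*

*Proof.* Let $\xi>0$. By removal and stability, we can choose $\delta$ so that every container with at least $t_m-\delta m^2$ edges has a partition with at most $\xi m^2$ inside edges. The subgraphs of the other containers have total weight at most $e^{o(m^2)}\Lambda^{t_m-\delta m^2}$.

Each remaining $F$ has at most $\xi m^2$ inside edges. There are $r^m$ choices of $\Pi(F)$, and by (1) the inside edges contribute weight at most $e^{\psi(\xi)m^2}$. If (R1) fails, the cross edges contribute at most $\Lambda^{t_m-\varepsilon^2m^2/2}$. If (R2) fails, Hoeffding's inequality bounds their contribution by $2\cdot4^me^{-2\varepsilon^2m^2}\Lambda^{t_m}$. It suffices to take $\xi$ small in terms of $\varepsilon$. ∎

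**Lemma B.2 (Embedding).** *Given $\alpha>0$ and $D$, the following holds for all small $\varepsilon$. Let $F$ be $\varepsilon$-regular and let $q\le D$. Let $X_1,\dots,X_q$ be sets of size at least $\alpha m$, not necessarily distinct, each contained in one part. Then there are distinct $x_j\in X_j$ that are adjacent whenever they lie in different parts.*

*Proof.* Count the tuples with the required adjacencies as a sum of products of edge indicators. Replace the indicators by $p$ one at a time. Fixing all other coordinates and applying (R2) shows that each replacement changes the sum by at most $\varepsilon m^q$. The count is therefore at least $(p^{D^2}\alpha^D-D^2\varepsilon)m^q$. Only $O(m^{q-1})$ tuples repeat a node. ∎

**Lemma B.3 (No Inside Edges).** *There is $c_1>0$ such that, for all small $\varepsilon$, the $H_0$-free $\varepsilon$-regular graphs with an inside edge have total weight at most $W_me^{-c_1m}$.*

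*Proof.* Put $c_0=p^2/(16r)$. Choose $\alpha\le p^2/(4r)$ with $4\psi(\alpha)\le c_0/r^2$. Take $\varepsilon\le1/(2r)$ small enough for Lemma B.2 with $rk$ sets.

By the choice of $\Pi(F)$, a node has at least as many neighbors in every part as in its own. If it had $\alpha m$ neighbors in its own part, Lemma B.2 would give a $T^{\rm node}$. So all inside degrees are below $\alpha m$.

Similarly, $F$ contains no $T^{\rm edge}$. Hence every edge $xy$ inside $U_i$ has an index $j\ne i$ with
$$|N(x)\cap N(y)\cap U_j|<\alpha m.\tag{3}$$
Under independent cross edges, the left side has mean at least $p^2m/(2r)$. By Chernoff's bound, (3) has probability at most $e^{-c_0m}$.

Fix the partition, and take a maximal matching of inside edges, of size $t\ge1$. There are at most $(rm^2)^t$ choices for the matching and its indices $j$. Every inside edge meets one of its $2t$ ends, so the inside edges contribute weight at most $e^{2t\psi(\alpha)m}$. At least $t/r^2$ matching edges share the same pair $(i,j)$, and their events (3) are independent. The total weight is thus at most
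$$\sum_\Pi\Lambda^{e(\Pi)}\sum_{t\ge1}\big(rm^2e^{2\psi(\alpha)m-c_0m/r^2}\big)^t .$$
The claim follows from (2) and the choice of $\alpha$. ∎

### B.3 Proofs for Section 3

**Proof of Theorem 3.5.** Put $m=n-|K|$. Call $G$ an *extension* if $G[K]=J$ and no copy of a pattern uses a node outside $K$. Our conditional distribution is proportional to weight on the extensions. We omit the constant weight of $J$.

An extension is specified by the $H_0$-free graph $F=G-K$ and the types of its nodes. Let $\rho$ be the optimal value, and put
$$Q=W_m\Lambda^{|K|m}\rho^{m/r}.$$

*Step 1: the extensions have total weight $\Omega(Q)$.* Fix an optimal profile $\mathcal A$. Choose an equitable partition, give each node of $U_i$ a type in $\mathcal A_i$, and choose any cross edges. The result is an extension, since $K$ together with any $k$ other nodes spans a subgraph of $M(\mathcal A)$.

Under independent cross edges, whp any two nodes in one part have an $(r-1)$-clique in their common neighborhood. Then $F$ has only one proper $r$-coloring up to permuting the colors, so it arises from at most $r!$ partitions. The equitable terms of (2) now give the bound.

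*Step 2: the frequent types form a feasible profile.* Fix $\theta>0$. We will choose $\alpha$ small in terms of $\theta$, and then $\varepsilon$ small in terms of $\alpha$. By Lemma B.1, extensions in which $F$ is not $\varepsilon$-regular have weight at most $W_me^{-\Omega(m^2)}\Lambda^{|K|m}=o(Q)$.

For any other extension, let $\mathcal A_i$ consist of the types carried by at least $\alpha m$ nodes of $U_i$. These families are nonempty. By Lemma B.2, $G$ contains $M(\mathcal A)$ with $K$ fixed. Hence $\mathcal A$ is feasible.

Let $Y$ be the set of nodes whose type is not in the family of their part, so $|Y|\le r2^{|K|}\alpha m$. Fix $\mathcal A$ and a partition satisfying (R1). Summing over $Y$ and the types of its nodes, the type assignments that produce $\mathcal A$ have weight at most
$$\Lambda^{|K|m}\sum_Y\prod_i\mu(\mathcal A_i)^{|U_i\setminus Y|}\le\Lambda^{|K|m}e^{\beta m}\operatorname{val}(\mathcal A)^{m/r},\tag{4}$$
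where $\beta\to0$ as $\alpha,\varepsilon\to0$. This bound holds whether or not $F$ has inside edges.

*Step 3: exceptional extensions are negligible.* There are only finitely many profiles. We bound three classes.

- If $F$ has an inside edge, Lemma B.3 and (4) give weight $O(Qe^{(\beta-c_1)m})$.
- If $F$ has no inside edge and $\mathcal A$ is not optimal, (2) and (4) give weight $O(Qe^{\beta m}(\rho'/\rho)^{m/r})$, where $\rho'<\rho$ is the next largest feasible value.
- Suppose $F$ has no inside edge and $\mathcal A$ is optimal, but (a) or (b) fails by more than $\theta m$. In each term of (4), the types outside $Y$ are independent with laws $\mu(\cdot\mid\mathcal A_i)$. We sum over all choices of cross edges, so these are independent too. Hoeffding's inequality and a union bound give weight at most $Qe^{\beta m}m^{O(1)}e^{-\theta^2m/2}$.

For small $\beta$, all three bounds are $o(Q)$. Together with Step 1, this proves (a) and (b) upon letting $\theta\to0$ slowly.

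*Step 4: the other types have bounded size.* Suppose $\sigma\notin\mathcal A_i$ and $|U_{i,\sigma}|\ge k$. Let $\mathcal A'$ be obtained by adding $\sigma$ to $\mathcal A_i$. Starting with $k$ nodes of $U_{i,\sigma}$, use (a) and (b) to choose the other new nodes of $M(\mathcal A')$ one at a time. This embeds $M(\mathcal A')$ in $G$ with $K$ fixed. So $\mathcal A'$ is feasible and has larger value than $\mathcal A$, a contradiction. ∎

**Proof of Theorem 3.1.** There are finitely many possible $J$ up to isomorphism. We may therefore fix $(K,J)$ and assume the conclusion of Theorem 3.5.

Each $\mathcal A_i$ is closed under subsets. Indeed, suppose we add a subset of some $\sigma\in\mathcal A_i$. A copy in the enlarged blow-up has at most $k$ nodes, so its nodes of the added type can be moved to unused nodes of type $\sigma$ and index $i$. The enlarged profile is thus feasible, and by optimality it equals $\mathcal A$.

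For $x\in K$, let $p_i(x)=\mu(x\in\sigma\mid\mathcal A_i)$. Deleting $x$ maps the members of $\mathcal A_i$ that contain $x$ injectively to those that do not. Hence $p_i(x)\le p$. Equality holds exactly when $\mathcal A_i$ is closed under adding $x$, in which case we call $x$ *free* in $\mathcal A_i$.

Some $p_i(x)$ is zero, since otherwise $M(\mathcal A)$ contains a $T^{\rm node}$ that meets $K$ only in $x$. Call such an index a *home* of $x$. By (a) and (c),
$$\deg(x)=\frac nr\sum_ip_i(x)+o(n).\tag{5}$$

Let $Z=\{x\in K:\sum_ip_i(x)<(r-1)p\}$. As there are finitely many profiles, (5) gives a constant degree gap on $Z$. Each $x\in K\setminus Z$ has exactly one home and is free in every other family. Let $V_i$ consist of $U_i$ and the nodes of $K\setminus Z$ with home $i$.

Let $S$ be a set of one or two nodes outside $Z$. If $S$ misses $V_j$, then (a)–(c) and freeness show that $S$ has $p^{|S|}n/r+o(n)$ common neighbors in $U_j$. If $S$ meets $V_j$, it has $O(1)$, by (c) and the independence of $U_j$. Summing over $j$ proves items 1 and 2.

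Suppose $xy$ is an edge inside $V_i$. By freeness, $\{x,y\}\cap K\in\mathcal A_j$ for all $j\ne i$. Using (b), we can extend $xy$ to a $T^{\rm edge}$ whose other nodes lie outside $K$. This gives a copy of $H_0$ not contained in $K$. Hence every $V_i$ is independent.

Finally, let $x\in K\cap V_i$ and $\sigma=N(x)\cap Z$. The other neighbors of $x$ in $K$ lie in other parts, so they are free in $\mathcal A_i$. If $\sigma\in\mathcal A_i$, it follows that $N(x)\cap K\in\mathcal A_i$. A new node of this type could replace $x$ in a copy through $x$, contradicting feasibility.

So neither $\sigma$ nor any superset of it lies in $\mathcal A_i$. By (c), item 3 holds with $C=|K|+k2^{|K|}$. Also $\sigma\neq\varnothing$, because $\varnothing\in\mathcal A_i$. Thus $Z$ is nonempty whether or not $K\setminus Z$ is empty. ∎

**Proof of Theorem 3.2.** Here $J$ is a clique on $k=r+1$ nodes. Any other $k$-clique in a blow-up consists of a set $S\subseteq K$ and new nodes with $r+1-|S|$ distinct indices. Hence a profile closed under subsets is feasible exactly when
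$$\text{every }S\subseteq K\text{ with }1\le|S|\le r\text{ is missing from at least }|S|\text{ of the families.}\tag{6}$$

For an ordering $v_1,\dots,v_k$, define the *chain profile* by
$$\mathcal A_1=\{\sigma:v_1,v_2\notin\sigma\},\qquad
\mathcal A_j=\{\sigma:v_{j+1}\notin\sigma,\ \{v_1,\dots,v_j\}\not\subseteq\sigma\}\quad(2\le j\le r).$$
Its value is $(1-p)^k\gamma$.

It satisfies (6). A set $S$ that does not contain both $v_1$ and $v_2$ has $|S|$ distinct homes. Otherwise it has $|S|-1$. In that case it is also missing from $\mathcal A_j$ for the largest $j$ with $\{v_1,\dots,v_j\}\subseteq S$, and this $j$ is not one of its homes.

*Step 1: chain profiles are optimal.* Take any optimal profile, and choose a home $h(x)$ for each $x\in K$. We build a list of *records* $(i,S)$ with $S\notin\mathcal A_i$, together with a partition of $K$ into blocks. For a block $S$, let $I(S)$ be the set of indices of records whose sets lie in $S$. We maintain $|I(S)|=|S|$.

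Start with singleton blocks and the records $(h(x),\{x\})$. While at least three blocks remain, do the following. Since $\sum_S|I(S)|=r+1$, two blocks have intersecting index sets. Merge them into a block $S$. Now $|I(S)|<|S|\le r$. By (6), we can add one or more records $(i,S)$, each with an index not yet in $I(S)$, until $|I(S)|=|S|$.

Records with the same index have disjoint sets. Indeed, when $(i,S)$ is added, all earlier records with index $i$ lie in other blocks. No member of $\mathcal A_i$ contains a set recorded with index $i$, so independence gives
$$\operatorname{val}(\mathcal A)\le\prod_{\text{records }(i,S)}(1-p^{|S|}).$$
There are $r-1$ merges, and the $t$-th creates a block of size at most $t+1$. Therefore $\operatorname{val}(\mathcal A)\le(1-p)^k\gamma$.

*Step 2: there are no other optimal profiles.* Equality forces three things:

- Each merge adds exactly one record.
- The $t$-th merge creates the block $\{v_1,\dots,v_{t+1}\}$, for some ordering of $K$.
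- Each $\mathcal A_i$ consists of all sets that contain no set recorded with index $i$.

The first merge gives $h(v_1)=h(v_2)$. Any other pair is missing only from the families of its two chosen homes, so these homes differ by (6). We may thus number the families so that $h(v_{j+1})=j$ for $1\le j\le r$.

We claim that the record of $\{v_1,\dots,v_j\}$ has index $j$ for $2\le j\le r$. Inductively, this block has the indices $1,\dots,j-1$ before its record is added. If $j<r$, the next merge requires it to have the index $h(v_{j+1})=j$. If $j=r$, this is the only index left. So $\mathcal A$ is a chain profile.

*Step 3: the structure of $G$.* Apply Theorem 3.5, and suppose some $y\in U_i$ has type $\sigma\notin\mathcal A_i$. By optimality, adding $\sigma$ to $\mathcal A_i$ creates a further $k$-clique in the blow-up. This clique uses just one new node with index $i$. By (b), it embeds in $G$ through $y$, a contradiction.

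All types therefore obey the chain profile. Items 1 and 2 follow with $P_1=U_1\cup\{v_1,v_2\}$ and $P_j=U_j\cup\{v_{j+1}\}$ for $j\ge2$. For $j\ge\max(a,2)$,
$$p_j(v_a)=\frac{p-p^j}{1-p^j}=p-\frac{(1-p)p^j}{1-p^j}.$$
In the remaining families, apart from its home, $v_a$ is free. Item 3 now follows from (5) and Theorem 3.1.

*Step 4: counting.* By Step 3 and (2), the extensions of a fixed clique have total weight $O(Q)$, and hence $\Theta(Q)$. Since $1-p=1/\Lambda$ and $t_n-t_m=k(r-1)n/r+O(1)$,
$$Q=W_m\Lambda^{k(r-1)m/r}\gamma^{m/r}=\Theta(W_n\gamma^{n/r}).$$
Graphs with no $k$-clique have total weight $O(W_n)$ by Lemmas B.1 and B.3 and (2). They have weight $\Omega(W_n)$ by the coloring argument in Step 1 of the proof of Theorem 3.5. Summing over the $\binom nk$ possible cores gives the stated ratio. ∎

### B.4 Proof for Section 4

Classifying nodes by their adjacency to a small sample is an idea from property testing [17]. The attention operations below are variants of COPY and MEAN from [18].

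**Proof of Theorem 4.1.**

*Step 1: isolating the core.* The distribution $\mathcal D_n$ is invariant under relabeling. We may therefore fix a graph satisfying Theorem 3.1 and label its nodes uniformly at random. Let $K^+$ consist of $K$ and all nodes counted in item 3 of that theorem, so $|K^+|=O(1)$.

Let $\ell=\lceil C_1\log n\rceil$, and let $f(x)\in\{0,1\}^\ell$ record the adjacency of $x$ to the nodes $1,\dots,\ell$. Define two tests:
$$\mathrm{low}(x):\ \|f(x)\|_1\le(d-c/2)\ell,\qquad
\mathrm{same}(x,y):\ \langle f(x),f(y)\rangle\ge(r-\tfrac32)p^2\ell/r .$$
Take $C_1$ large, and apply Hoeffding's inequality for sampling without replacement to all nodes and pairs. Whp, the first test identifies $Z$. Also whp, for all $x,y\notin Z$, including $x=y$, the second test holds exactly when they lie in the same part.

Let $B$ be a large constant power of two. Except with probability $r(1-1/r)^B+|K^+|^2/B+o(1)$, the following also hold:

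- Every $V_i$ contains one of the nodes $1,\dots,B$.
- The labels in $K^+$ exceed $\ell$ and are distinct modulo $B$.

Choose $B$ so that the total failure probability is below $\eta$.

Define the *cell* of a node $y>\ell$ to consist of $\mathrm{low}(y)$, the bits $\mathrm{same}(y,a)$ for $a\le B$, the set of residues modulo $B$ of its low neighbors, and $y\bmod B$. The number of cells is constant.

Every $x\in K$ is alone in its cell. To see this, suppose $y$ has the same cell. If $x\in Z$, then $y\in Z$. Otherwise $y$ has the same part as $x$ and the same neighbors in $Z$. In both cases $y\in K^+$, and equal residues give $y=x$. It therefore suffices to compute the graph induced on the nodes that are alone in their cells.

*Step 2: available operations.* We store each intermediate result in fresh coordinates. For an integer $z$, the indicator of $z\ge0$ is $\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z)$. So one feed-forward layer computes a layer of threshold gates with polynomially bounded integer weights.

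One attention head can compute the bitwise OR of binary values over the positions that maximize an integer score. Let $N=O(n^2)$ bound the sequence length, and multiply the scores by $\lceil\ln(8N^2)\rceil$. An output coordinate $a$ is then at least $1/N$ if the OR is 1, and at most $1/(8N)$ otherwise. The map
$$\mathrm{ReLU}(4Na-1)-\mathrm{ReLU}(4Na-2)$$
recovers the bit exactly, even after a rounding error of $1/(8N)$.

This gives two operations of constant depth.

- *Latest:* copy from the latest marked position. The score is the position if it is marked and zero otherwise.
- *Lookup:* take the OR over the positions whose key string equals a query string. The score is the inner product of their $\pm1$ codes. Appending the key and its complement to the value reveals whether an exact match exists, and we return zero if none does. A reserved key bit excludes positions that do not take part.

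*Step 3: the computation.*

1. Each position looks up the preceding token, so each colon learns the owner of its list. Each position then copies the owner from the latest colon. A node token preceded by a colon or a node token is an *entry* $(y,x)$, where $y$ is the owner and $x$ is the token. The comma or question token that follows the list of $y$ is the *terminator* of $y$.
2. Each entry $(u,x)$ with $u\le\ell$ offers the one-hot code of $u$ under the key $x$. For $y>\ell$, each entry $(y,x)$ thus obtains $f(x)$, and the terminator of $y$ obtains $f(y)$. One more lookup, with a constant key and one-hot codes of $(u,x)\in[\ell]\times[B]$, supplies $f(1),\dots,f(B)$.
3. Each entry $(y,x)$ with $\mathrm{low}(x)$ offers the one-hot code of $x\bmod B$ under the key $y$. The terminator of $y>\ell$ collects these and computes the cell of $y$.
4. Each entry $(y,x)$ looks up the one-hot cell of $x$, which is available exactly when $\ell<x<y$. The terminator of $y$ takes the OR of these over its list.
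5. The question token takes an OR over the terminators of all $y>\ell$, into a table with one slot per cell. Node $y$ writes into its own slot its binary label, the complement of that label, and the result of item 4.

A cell holds exactly one node if and only if its two label fields are complementary. The nodes of two such cells are adjacent if and only if one of the slots lists the other cell. Threshold gates compare their labels. So the question token knows the induced graph from Step 1 and the order of its nodes, and these take a constant number of bits.

Each later position copies the table, the question and its position from the question token. The answer has bounded length. Whether the next token is a comma, the end token, or the label in a given slot is therefore a Boolean function of a constant number of bits, including the offset from the question token. Two threshold layers compute this function, and two more select the binary code of the token. The output logits are the inner products of this code with the token codes, both in $\pm1$ form.

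The number of layers is an absolute constant. Each stage uses $O(\log n)$ coordinates and gates, and all weights are polynomially bounded. ∎

### B.5 Proof for Section 5

**Proof of Theorem 5.1.** Fix the node set $K$ of a match and the attributed graph $G[K]$, and identify $K$ with $V(H)$. We compute probabilities before conditioning on uniqueness. The *type* of each of the other $m=n-k$ nodes is now its attribute together with its arcs to and from $K$. Types are independent with a common law $\mu$, and they are independent of the arcs of $G-K$.

For an ordering $\omega=(u_1,\dots,u_k)$, call a type a *rival* of $u_j$ if it has the attribute of $u_j$ and all the arcs that $H$ requires between $u_j$ and $u_1,\dots,u_{j-1}$. Let $\mathcal A_\omega$ be the set of types that are not rivals of any $u_j$. The attributes are distinct, so
$$\mu(\mathcal A_\omega)=1-\operatorname{cost}(\omega).$$
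Let $\rho$ be the maximum of this quantity. It is positive because $H$ has an arc.

If all types lie in $\mathcal A_\omega$, induction on $j$ shows that every $H[u_1,\dots,u_j]$ has exactly one match. Hence the match of $H$ is unique with probability at least $\rho^m$, and we may discard events of probability $o(\rho^m)$.

Call a set of types *realized* if its members have representatives that are pairwise joined in both directions. We claim that, if the match is unique, every realized set lies in some $\mathcal A_\omega$. Suppose $u_1,\dots,u_{j-1}$ have been chosen. If every remaining node of $H$ had a rival in the set when placed next, the representatives of those rivals would complete a second match. So some remaining node has no rival, and we take it as $u_j$. This proves the claim.

Choose $\alpha$ small and then $\varepsilon$ much smaller. Let $\mathcal A$ be the set of types carried by at least $\alpha m$ nodes. Except with probability $e^{-\Omega(m^2)}$, the graph of pairs joined in both directions satisfies (R2) for all disjoint sets, with $p^2$ in place of $p$. The proof of Lemma B.2 then shows that $\mathcal A$ is realized.

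As in (4), any particular set $\mathcal A$ arises with probability at most $e^{\beta m}\mu(\mathcal A)^m$, where $\beta\to0$ as $\alpha\to0$. So under uniqueness, apart from probability $o(\rho^m)$, we have $\mathcal A=\mathcal A_\omega$ for an ordering of minimum cost.

Put $c_2=\frac12\min_\sigma\mu(\sigma)$. As in Step 3 of the proof of Theorem 3.5, Hoeffding's inequality gives two further properties:

- Each type in $\mathcal A$ is carried by at least $c_2m$ nodes.
- Each node outside $K$ is joined in both directions to at least $p^2c_2m/2$ nodes of each such type.

The exceptions have probability at most $\rho^me^{\beta m-\Omega(m)}$, where the implied constant does not depend on $\alpha$. This is $o(\rho^m)$ for small $\alpha$.

Now suppose a node $y$ has a type $\sigma\notin\mathcal A$. Applying the embedding argument among the nodes joined to $y$ in both directions shows that $\mathcal A\cup\{\sigma\}$ is realized. Its measure exceeds $\rho$, which contradicts the claim. Hence all types lie in $\mathcal A_\omega$, and every stage of this filtration has exactly one match. ∎
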